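# AN ELEMENTARY PROOF OF THE ORACLE INEQUALITY FOR NON COMPACT CONDITIONAL DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Comte and Lacour proved an oracle inequality for a Goldenshluger–Lepski estimator of a conditional density on a non compact domain, with a response observed directly or through additive noise. We give a short self-contained proof, with explicit constants, which handles the direct, Laguerre and Hermite cases together. Talagrand's inequality is not needed. All the estimators are commuting projections of one vector, and their fluctuations are bounded by expanding a square.

**Key words and phrases.** Conditional density. Deconvolution. Decoupling. Goldenshluger–Lepski method. Hermite basis. Laguerre basis.

**AMS 2020 Classification.** 62G05, 62G07, 60E15.

## 1. Introduction

This paper concerns the estimation of the conditional density $\pi(x,\cdot)$ of $Y$ given $X=x$ from $n$ independent copies of $(X,Z)$. Here either $Z=Y$, or $Z=Y+\varepsilon$ for a noise $\varepsilon$ of known law. Comte and Lacour (2021), cited below as [CL], construct projection estimators for this problem and select their two dimensions from the data. Their general adaptive result, [CL, Theorem 2], shows that the selected estimator attains the best bias-variance compromise up to a numerical factor and a remainder $C'/n$, uniformly in the design. Our aim is a simpler proof of that theorem, in all three of its cases.

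### 1.1. Bibliographical elements

The least squares contrast behind the estimators appears in Brunel et al. (2007). The selection rule is that of Goldenshluger and Lepski (2011), in the model selection form of Chagny (2013). Non compact designs are handled by a stability condition on the Gram matrix, following Cohen et al. (2013) and Comte and Genon-Catalot (2020). For deconvolution in the Laguerre and Hermite bases, see Mabon (2017) and Sacko (2020).

The only earlier proof of the theorem that we know is the original one. It bounds the variance of each of the three estimators and represents each error as the supremum of an empirical process. It then applies Talagrand's inequality, in the form of Klein and Rio (2005), to each process in turn.

### 1.2. About the simplification

Given the design, every estimator is an orthogonal projection of the same vector. This reduces the study of the selection rule to a single error term, which is the squared Euclidean norm of a sum of independent vectors.

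We expand this square. Its diagonal part is *deterministically* bounded by a fraction of the penalty. Its off-diagonal part is an average of scalar products of two independent sums, so a one-dimensional Laplace transform controls it. Thus we need no empirical process, no concentration theorem and no preliminary risk bound. The three cases differ only through two norm estimates, collected in Lemma 1.

### 1.3. Origin of the tools

Conditioning on the design and the product rule for the projections are taken from [CL]. The role of Pythagoras' identity in the Goldenshluger–Lepski method is stressed by Lacour and Massart (2016). Decoupling by averaging over subsets is classical, see Bourgain and Tzafriri (1987). The idea of following it with a quadratic inequality for the norm is borrowed from Krahmer et al. (2014, Section 3).

The resulting moment bound, Lemma 2, is of a known type. Other approaches to dimension-free bounds for norms can be found in Zhivotovskiy (2021) and Janz (2026). Our point is that this elementary version suffices for the whole theorem.

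### 1.4. Content of the paper

Section 2 sets up the model and Section 3 defines the estimators. Section 4 states the theorem and its unconditional corollary. Section 5 contains two remarks, and Section 6 gives the proofs. The Appendix, on which nothing else depends, concerns the separate lower bound of [CL].

## 2. Model and assumptions

### 2.1. Notation

Let $n\ge2$, let $f$ be the density of $X$, and write $\mathbb E_{\mathbf X}$ for the expectation given $(X_1,\dots,X_n)$. For a function $T$ of two variables, set

$$\|T\|_n^2=\frac1n\sum_{i=1}^n\int T^2(X_i,y)\,dy,\qquad \|T\|_f^2=\iint T^2(x,y)f(x)\,dx\,dy .$$

The Euclidean norm of a vector and the Frobenius norm of a matrix are both denoted by $|\cdot|$.

Given an orthonormal family $(\varphi_j)_{j\ge0}$ in $\mathbb L^2(\mathbb R)$, let $S_m=\operatorname{span}(\varphi_0,\dots,\varphi_{m-1})$ and

$$L(m)=\sup_x\sum_{j<m}\varphi_j^2(x),\qquad \widehat\Phi_m=(\varphi_j(X_i))_{i\le n,\,j<m},\qquad \widehat\Psi_m=\frac1n\,{}^t\widehat\Phi_m\widehat\Phi_m,\qquad \Psi_m=\mathbb E\widehat\Psi_m .$$

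Any upper bound for the supremum may serve as $L(m)$ throughout. For $\mathbf m=(m_1,m_2)$, let $S_{\mathbf m}=S_{m_1}\otimes S_{m_2}$, and let $\pi_{\mathbf m,n}$ be the projection of $\pi$ on $S_{\mathbf m}$ for $\|\cdot\|_n$. The coordinatewise minimum of two indices is $\mathbf m\wedge\mathbf m'$. In normalizing constants, $\pi$ has its usual numerical meaning.

### 2.2. Bases

The family $(\varphi_j)$ is the trigonometric basis of $[0,1]$, the Laguerre basis $(\ell_j)$ of $\mathbb R_+$, or the Hermite basis $(h_j)$ of $\mathbb R$. We use the following classical identities, see Szegő (1975, Chapter V) and, for the Fourier transform, Thangavelu (1993, Chapter 1).

- The Laguerre functions $\ell_j(y)=\sqrt2L_j(2y)e^{-y}\mathbf 1_{y\ge0}$ satisfy
$$\sum_{j\ge0}\ell_j(y)r^j=\frac{\sqrt2}{1-r}\exp\Big(-y\,\frac{1+r}{1-r}\Big),\qquad y\ge0,\ |r|<1. \tag{1}$$

- The Hermite functions are $h_j(x)=q_j(x)e^{-x^2/2}$, where the $q_j$ are the orthonormal polynomials of $\mathbb L^2(e^{-x^2}dx)$. With $g^*(x)=\int e^{\mathrm ixy}g(y)dy$,
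$$q_j'=\sqrt{2j}\,q_{j-1},\qquad h_j^*=\sqrt{2\pi}\,\mathrm i^jh_j. \tag{2}$$

### 2.3. Direct and noisy cases

**Assumption A1.** *The triples $(X_i,Y_i,\varepsilon_i)$ are independent copies of $(X,Y,\varepsilon)$. The noise $\varepsilon$ has a known law and is independent of $(X,Y)$. The conditional density $\pi$ is bounded.*

We observe $X_i$ and $Z_i=Y_i+\varepsilon_i$ in one of three settings.

**Case (D).** Here $\varepsilon=0$, and any of the three bases is used.

**Case (L).** Here $X,Y,\varepsilon\ge0$ and $\varphi_j=\ell_j$.

**Case (H).** Here $\varphi_j=h_j$. With $f_\varepsilon^*(x)=\mathbb Ee^{\mathrm ix\varepsilon}$, the function $w=|f_\varepsilon^*|^{-2}$ lies between two positive multiples of
$$w_0(x)=(1+x^2)^\alpha e^{2\beta|x|^\gamma},$$
where $\alpha\in\mathbb R$, $\beta>0$, $0\le\gamma\le2$, and $\alpha>0$ if $\gamma=0$.

## 3. Projection estimators in the three cases

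### 3.1. Definition of the estimators

When $\widehat\Psi_{m_1}$ is invertible, the three estimators of [CL] have the common form

$$\widehat\pi_{\mathbf m}=\sum_{j<m_1,\,k<m_2}\widehat a_{j,k}\,\varphi_j\otimes\varphi_k,\qquad (\widehat a_{j,k})=\frac1n\widehat\Psi_{m_1}^{-1}\,{}^t\widehat\Phi_{m_1}\big(u_k(Z_i)\big)_{i\le n,\,k<m_2}. \tag{3}$$

The real functions $u_k$ depend on the case.

**Case (D).** We take $u_k=\varphi_k$.

**Case (L).** Put $\ell_j=0$ for $j<0$, and
$$\mathbf G_m=\Big(2^{-1/2}\,\mathbb E\big[\ell_{k-j}(\varepsilon)-\ell_{k-j-1}(\varepsilon)\big]\Big)_{0\le k,j<m}.$$
This matrix is lower triangular, with diagonal entries $\mathbb Ee^{-\varepsilon}>0$. Hence the formula $(u_k)_{k<m}=\mathbf G_m^{-1}(\ell_k)_{k<m}$ defines $u_k$ independently of $m>k$.

**Case (H).** We take
$$u_k(z)=\frac1{2\pi}\int e^{-\mathrm izx}\frac{h_k^*(x)}{f_\varepsilon^*(-x)}\,dx .$$

### 3.2. Two norm estimates

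Define $D(m)$ and $\delta(m)$ as follows.

| Case | $D(m)$ | $\delta(m)$ |
|---|---|---|
| (D) | $L(m)$ | $1$ |
| (L) | $L(m)\Vert\mathbf G_m^{-1}\Vert_{\rm op}^2$ | $\Vert\mathbf G_m^{-1}\Vert_{\rm op}^2$ |
| (H) | $\frac1\pi\Big(4\int_{-\sqrt{2m}}^{\sqrt{2m}}w+\mathfrak c\Big)$ | $\sup_{[-\sqrt{2m},\sqrt{2m}]}w+\mathfrak c$ |

As in [CL], $\mathfrak c$ is a large enough constant determined by the noise law. Any $\mathfrak c\ge\mathfrak c_0$ will do, where $\mathfrak c_0\geq 0$ is given in Section 6.1.

**Assumption A2.** *For every $c>0$,*
$$\Sigma(c):=\sum_{m_1,m_2\ge1}\delta(m_2)\exp\Big(-c\,\frac{m_1D(m_2)}{\delta(m_2)}\Big)<\infty .$$

In the three cases, this is respectively condition (30), (31) and (32) of [CL].

**Lemma 1.** *Under A2, we have $\mathbb Eu_k(y+\varepsilon)=\varphi_k(y)$ for all $k$ and $y$, with $y\ge0$ in case (L). Moreover, for every unit vector $t\in\mathbb R^m$, the function $u_t=\sum_{k<m}t_ku_k$ satisfies*
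$$\|u_t\|_\infty^2\le D(m),\qquad \|u_t\|_2^2\le\kappa\,\delta(m). \tag{4}$$
*Here $\kappa=1$ in cases (D) and (L). In case (H), $\kappa$ depends only on the noise law.*

## 4. Adaptive estimation by the Goldenshluger–Lepski method

### 4.1. Collection of models

Fix constants $K_0$ and $\mathfrak d^\star$, and set $d_{\mathbf m}=m_1D(m_2)$ and $V(\mathbf m)=K_0d_{\mathbf m}/n$. The random collection of models is

$$\widehat{\mathcal M}_n=\Big\{\mathbf m\in\{1,\dots,n\}^2:\ V(\mathbf m)\le1,\quad L(m_1)\|\widehat\Psi_{m_1}^{-1}\|_{\rm op}\le\frac{\mathfrak d^\star n}{\log^2n}\Big\},$$

where singular matrices are excluded. Its deterministic counterpart $\mathcal M_n$ is obtained by replacing $\widehat\Psi_{m_1}$ with $\Psi_{m_1}$ and $\mathfrak d^\star$ with $\mathfrak d^\star/2$.

### 4.2. Selection rule and result

Principal submatrices of a positive definite matrix are invertible, so $\widehat\pi_{\mathbf m\wedge\mathbf m'}$ is defined for all $\mathbf m,\mathbf m'\in\widehat{\mathcal M}_n$. Let

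$$A(\mathbf m)=\max_{\mathbf m'\in\widehat{\mathcal M}_n}\Big(\|\widehat\pi_{\mathbf m'}-\widehat\pi_{\mathbf m\wedge\mathbf m'}\|_n^2-V(\mathbf m')\Big)_+,\qquad \widehat{\mathbf m}\in\arg\min_{\mathbf m\in\widehat{\mathcal M}_n}\{A(\mathbf m)+V(\mathbf m)\}.$$

The final estimator is $\tilde\pi=\widehat\pi_{\widehat{\mathbf m}}$. We put $\tilde\pi=0$ if the collection is empty, and $\inf\emptyset=+\infty$.

**Theorem 1.** *Assume A1 and A2, and let $K_0\ge12$ and $\mathfrak d^\star>0$. In each of the cases (D), (L) and (H), almost surely,*

$$\mathbb E_{\mathbf X}\|\tilde\pi-\pi\|_n^2\le\inf_{\mathbf m\in\widehat{\mathcal M}_n}\Big\{50\|\pi-\pi_{\mathbf m,n}\|_n^2+6V(\mathbf m)\Big\}+\frac{C'}n,$$

*where*
$$C'=7+\frac{770}{c}\,\Sigma\Big(\frac c{10}\Big),\qquad c=\frac{e^{-240\sqrt{\mathfrak d^\star}}}{64\,\kappa\,\|\pi\|_\infty}. \tag{5}$$

This contains [CL, Theorem 2], where $K_0>12$ and $\mathfrak d^\star$ must be small. The constant $C'$ depends neither on $n$ nor on the design. The noise enters it only through $\Sigma(\cdot)$ and $\kappa$, which are both known. We also recover the unconditional bound [CL, Corollary 1].

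**Corollary 1.** *Under the same assumptions, with $C''=C'+(50\|\pi\|_\infty+6)e^{4\mathfrak d^\star}$,*

$$\mathbb E\|\tilde\pi-\pi\|_n^2\le\inf_{\mathbf m\in\mathcal M_n}\Big\{50\inf_{T\in S_{\mathbf m}}\|\pi-T\|_f^2+6V(\mathbf m)\Big\}+\frac{C''}n .$$

## 5. Concluding remarks

In case (H), the original argument uses the pointwise bound $|h_j(x)|\le Ce^{-\xi x^2}$ for $|x|\ge\sqrt{2j+1}$, see [CL, (8)]. This bound does not hold all the way to the turning point $\sqrt{2j+1}$, where $h_j$ has order $j^{-1/12}$ (Szegő, 1975, Theorem 8.22.9). We use instead the integrated bound (6), which follows from Taylor's formula and leaves the form of the penalty unchanged.

The minimax lower bound [CL, Theorem 1] is independent of the oracle inequality, and we do not reprove it. The Appendix shows that, as stated in the preprint, it needs a further hypothesis.

## 6. Proofs

### 6.1. Proof of Lemma 1

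**Case (D).** The claims follow from the Cauchy–Schwarz inequality and orthonormality.

**Case (L).** Let $F(y)$ denote the series (1). Then $F(y+\varepsilon)=2^{-1/2}(1-r)F(\varepsilon)F(y)$. Comparing the coefficients of $r^k$ and taking expectations gives
$$\big(\mathbb E\ell_k(y+\varepsilon)\big)_{k<m}=\mathbf G_m\big(\ell_k(y)\big)_{k<m},$$
which is the first claim. Next, $u_t\in S_m$ has coefficient vector ${}^t\mathbf G_m^{-1}t$, of norm at most $\|\mathbf G_m^{-1}\|_{\rm op}$. So (4) follows from case (D).

**Case (H).** Write $R=\sqrt{2m}$ and $J=\int_{-R}^Rw$. We first show that every $g$ in the complex span of $h_0,\dots,h_{m-1}$ satisfies

$$\int|g(x)|^2e^{2(|x|-R)}dx\le6\|g\|_2^2. \tag{6}$$

Write $g(x)=q(x)e^{-x^2/2}$. By (2), differentiation has norm at most $R$ on the polynomials of degree less than $m$ in $\mathbb L^2(e^{-x^2}dx)$. By Taylor's formula, translation by $\pm1$ therefore has norm at most $e^R$ on that space. Hence
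$$\int|g(x)|^2e^{\pm2x}dx=e\int|q(x\pm1)|^2e^{-x^2}dx\le e^{1+2R}\|g\|_2^2 .$$
Adding the two inequalities proves (6).

Next we bound the growth of $w$, which is even and at least $1$. Since $\delta\ge1$, A2 forces $D(m)/\delta(m)\to\infty$, and so $w(R)=o(J)$ as $m\to\infty$. This excludes $\gamma\ge1$: in that case $(\log w_0)'$ is eventually bounded below by a positive constant, which gives $J=O(w(R))$. Thus $\gamma<1$, and $(\log w_0)'$ tends to $0$ at infinity. Consequently, for a constant $a$ depending only on the noise law,

$$w(x)\le a\,w(R)\,e^{|x|-R}\qquad\text{for }|x|\ge R. \tag{7}$$

In particular, the integral defining $u_k$ converges absolutely. Fubini's theorem and Fourier inversion give $\mathbb Eu_k(y+\varepsilon)=h_k(y)$.

By (2), $u_t(z)=(2\pi)^{-1/2}\int e^{-\mathrm izx}g(x)/f_\varepsilon^*(-x)\,dx$, where $g=\sum_{k<m}t_k\mathrm i^kh_k$ has norm $1$. Split the integrals below at $|x|=R$ and use (6) and (7). Plancherel's identity gives
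$$\|u_t\|_2^2=\int|g|^2w\le\delta(m)+6a\,w(R)\le(1+6a)\,\delta(m),$$
and the Cauchy–Schwarz inequality gives
$$\sqrt{2\pi}\,\|u_t\|_\infty\le\int|g|\sqrt w\le\sqrt J+\Big(6\int_{|x|>R}w(x)e^{-2(|x|-R)}dx\Big)^{1/2}\le\sqrt J+\sqrt{12a\,w(R)} .$$
So $\|u_t\|_\infty^2\le(J+12a\,w(R))/\pi$. This proves (4), with $\kappa=1+6a$, whenever
$$\mathfrak c\ge\mathfrak c_0:=\sup_{m\geq1}\big(12a\,w(R)-3J\big)_+ .$$
The supremum is finite because $w(R)=o(J)$. □

### 6.2. Proof of Theorem 1

We use the following lemma, proved in Section 6.3.

**Lemma 2.** *Let $S=W_1+\dots+W_n$ be a sum of independent centered vectors in a Euclidean space. Assume that $\sum_i|W_i|^2\le B^2$ and $\max_i|W_i|\le b$ almost surely, and that $\sum_i\mathbb E\langle W_i,t\rangle^2\le v|t|^2$ for all $t$. If $p\ge1$ and $\lambda>0$ satisfy $\lambda^2ve^{\lambda b}\le p$, then*
$$\big(\mathbb E|S|^{2p}\big)^{1/(2p)}\le B+8p/\lambda .$$

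Fix a design for which $\widehat{\mathcal M}_n$ is not empty. Given the design, the $Z_i$ are independent, and $Z_i$ has the density $z\mapsto\int\pi(X_i,z-s)\,\mathbb P(\varepsilon\in ds)$, which is bounded by $\|\pi\|_\infty$.

**Step 1. A deterministic inequality.** Identify a function $T$ with the element $(T(X_i,\cdot))_{i\le n}$ of $\mathbb R^n\otimes\mathbb L^2(\mathbb R)$, and equip this Hilbert space with $\|\cdot\|_n$. Let $P_{m_1}=n^{-1}\widehat\Phi_{m_1}\widehat\Psi_{m_1}^{-1}\,{}^t\widehat\Phi_{m_1}$ be the orthogonal projection of $\mathbb R^n$ on the column space of $\widehat\Phi_{m_1}$. Let $Q_{m_2}$ be the orthogonal projection of $\mathbb L^2(\mathbb R)$ on $S_{m_2}$.

Then $\Pi_{\mathbf m}=P_{m_1}\otimes Q_{m_2}$ is the orthogonal projection on $S_{\mathbf m}$. The ranges are nested in each factor, so
$$\Pi_{\mathbf m}\Pi_{\mathbf m'}=\Pi_{\mathbf m'}\Pi_{\mathbf m}=\Pi_{\mathbf m\wedge\mathbf m'} .$$
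Formula (3) reads $\widehat\pi_{\mathbf m}=\Pi_{\mathbf m}U$, where $U=\big(\sum_{k<n}u_k(Z_i)\varphi_k\big)_{i\le n}$. Put
$$\xi_{\mathbf m}=\Pi_{\mathbf m}(U-\pi),\qquad \rho=\max_{\mathbf m\in\widehat{\mathcal M}_n}\big(\|\xi_{\mathbf m}\|_n^2-11d_{\mathbf m}/n\big)_+ .$$

For $\mathbf m,\mathbf m'\in\widehat{\mathcal M}_n$, we have
$$\widehat\pi_{\mathbf m'}-\widehat\pi_{\mathbf m\wedge\mathbf m'}=(\mathrm{Id}-\Pi_{\mathbf m})\Pi_{\mathbf m'}U=\Pi_{\mathbf m'}(\pi-\pi_{\mathbf m,n})+(\mathrm{Id}-\Pi_{\mathbf m})\xi_{\mathbf m'} .$$
Since $(x+y)^2\le12x^2+\frac{12}{11}y^2$ and $K_0\ge12$, it follows that
$$A(\mathbf m)\le12\|\pi-\pi_{\mathbf m,n}\|_n^2+\tfrac{12}{11}\rho .$$

The vector $\tilde\pi-\widehat\pi_{\mathbf m\wedge\widehat{\mathbf m}}$ lies in the kernel of $\Pi_{\mathbf m}$, while $\widehat\pi_{\mathbf m}-\widehat\pi_{\mathbf m\wedge\widehat{\mathbf m}}$ lies in its range. By Pythagoras' identity and the definitions of $A$ and $\widehat{\mathbf m}$,
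$$\|\tilde\pi-\widehat\pi_{\mathbf m}\|_n^2\le\big[A(\mathbf m)+V(\widehat{\mathbf m})\big]+\big[A(\widehat{\mathbf m})+V(\mathbf m)\big]\le2A(\mathbf m)+2V(\mathbf m).$$
Also $\|\widehat\pi_{\mathbf m}-\pi\|_n^2=\|\pi-\pi_{\mathbf m,n}\|_n^2+\|\xi_{\mathbf m}\|_n^2$, and $\|\xi_{\mathbf m}\|_n^2\le V(\mathbf m)+\rho$. Using $(x+y)^2\le2x^2+2y^2$, we obtain

$$\|\tilde\pi-\pi\|_n^2\le50\|\pi-\pi_{\mathbf m,n}\|_n^2+6V(\mathbf m)+7\rho. \tag{8}$$

**Step 2. The error in one model.** Fix $\mathbf m\in\widehat{\mathcal M}_n$, and abbreviate $d=d_{\mathbf m}$, $\delta=\delta(m_2)$ and $P=P_{m_1}$. Let $(e_i)$ be the canonical basis of $\mathbb R^n$, and set
$$\eta_i=\big(u_k(Z_i)-\mathbb E_{\mathbf X}u_k(Z_i)\big)_{k<m_2},\qquad W_i=(Pe_i)\,{}^t\eta_i\in\mathbb R^{n\times m_2},\qquad S=\sum_iW_i .$$
By Lemma 1, $\mathbb E_{\mathbf X}u_k(Z_i)=\int\varphi_k(y)\pi(X_i,y)dy$. So $S$ is the matrix of coefficients of $\xi_{\mathbf m}$ in the family $(e_i\otimes\varphi_k)$, and $n\|\xi_{\mathbf m}\|_n^2=|S|^2$.

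The estimates (4) and the bound on the density of $Z_i$ give
$$|\eta_i|^2\le4D(m_2),\qquad \mathbb E_{\mathbf X}\langle\eta_i,t\rangle^2\le v|t|^2\quad\text{with }v=\kappa\|\pi\|_\infty\delta .$$
Since $P$ is a projection of rank $m_1$ and $\mathbf m\in\widehat{\mathcal M}_n$,
$$\sum_i|Pe_i|^2=m_1,\qquad |Pe_i|^2=P_{ii}\le\frac{L(m_1)\|\widehat\Psi_{m_1}^{-1}\|_{\rm op}}n\le\frac{\mathfrak d^\star}{\log^2n}.$$
Finally, for any $M\in\mathbb R^{n\times m_2}$,
$$\sum_i\mathbb E_{\mathbf X}\langle W_i,M\rangle^2\le v\sum_i|{}^tMPe_i|^2=v|PM|^2\le v|M|^2 .$$
Thus the $W_i$ satisfy the assumptions of Lemma 2 with this $v$, with $B=2\sqrt d$ and with $b=2\sqrt{\mathfrak d^\star d}/\log n$.

With $c$ as in (5), choose
$$p=\min(15\log n,\ cd/\delta),\qquad\lambda=8p/\sqrt d .$$
Then $\lambda b\le240\sqrt{\mathfrak d^\star}$ and $\lambda^2v\le64\,pc\,\kappa\|\pi\|_\infty=pe^{-240\sqrt{\mathfrak d^\star}}$. If $p\ge1$, Lemma 2 gives $\mathbb E_{\mathbf X}|S|^{2p}\le(9d)^p$. As $(x-y)_+\le y(x/y)^p$ for $x\ge0$ and $y>0$, we get

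$$\mathbb E_{\mathbf X}\big(|S|^2-11d\big)_+\le11d\,(9/11)^p\le11d\,e^{-p/5}. \tag{9}$$

If $p<1$, then (9) still holds, because $\mathbb E_{\mathbf X}|S|^2=\sum_i\mathbb E_{\mathbf X}|W_i|^2\le4d$.

**Step 3. Summation.** The constraint $V(\mathbf m)\le1$ gives $11d\le n$, and the inequality $x\le e^x$ gives $d\le(10\delta/c)\,e^{cd/(10\delta)}$. Hence
$$11d\,e^{-p/5}\le\frac{11d}{n^3}+11d\,e^{-cd/(5\delta)}\le\frac1{n^2}+\frac{110}c\,\delta\,e^{-cd/(10\delta)} .$$
There are at most $n^2$ models, so summing (9) yields $n\,\mathbb E_{\mathbf X}\rho\le1+(110/c)\,\Sigma(c/10)$. Together with (8), this proves the theorem. □

### 6.3. Proof of Lemma 2

Write $N=(\mathbb E|S|^{2p})^{1/(2p)}$, which is finite, and $S_I=\sum_{i\in I}W_i$ for $I\subset\{1,\dots,n\}$. For a unit vector $t$, independence and the inequality $e^x\le1+x+x^2e^{|x|}$ give
$$\mathbb Ee^{\pm\lambda\langle S_I,t\rangle}\le\exp(\lambda^2ve^{\lambda b})\le e^p .$$
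Since $|x|^p\le(p/e)^p(e^x+e^{-x})$, we deduce that $\|\langle S_I,t\rangle\|_{\mathbb L^p}\le2p/\lambda$. Apply this conditionally on $S_{I^c}$, which is independent of $S_I$:
$$\|\langle S_I,S_{I^c}\rangle\|_{\mathbb L^p}\le\frac{2p}\lambda\big(\mathbb E|S_{I^c}|^p\big)^{1/p}\le\frac{2p}\lambda N .$$
The last step is Jensen's inequality, as $S_{I^c}=\mathbb E[S\mid S_{I^c}]$.

An ordered pair $i\ne j$ belongs to $I\times I^c$ for exactly a quarter of the subsets $I$. Therefore
$$|S|^2=\sum_i|W_i|^2+\frac4{2^n}\sum_I\langle S_I,S_{I^c}\rangle .$$
Taking $\mathbb L^p$ norms gives $N^2\le B^2+(8p/\lambda)N$, and so $N\le B+8p/\lambda$. □

### 6.4. Proof of Corollary 1

For the corollary only, we use the matrix Chernoff inequality, as [CL] do. Let $M_1,\dots,M_n$ be independent positive semidefinite $k\times k$ matrices with $\|M_i\|_{\rm op}\le r$, and let $\mu=\lambda_{\min}(\sum_i\mathbb EM_i)$. By Tropp (2012, Theorem 1.1),
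$$\mathbb P\Big(\lambda_{\min}\big(\textstyle\sum_iM_i\big)\le\mu/2\Big)\le k\,e^{-\mu/(8r)} .$$

Fix $\mathbf m\in\mathcal M_n$ and $T\in S_{\mathbf m}$. Take $M_i=(\varphi_j(X_i)\varphi_l(X_i))_{j,l<m_1}$, so that $r=L(m_1)$ and $\mu=n/\|\Psi_{m_1}^{-1}\|_{\rm op}$. This gives
$$\mathbb P(\mathbf m\notin\widehat{\mathcal M}_n)\le n\exp\Big(-\frac{\log^2n}{4\mathfrak d^\star}\Big)\le\frac{e^{4\mathfrak d^\star}}n .$$

If $\mathbf m\in\widehat{\mathcal M}_n$, Theorem 1 bounds the conditional risk by $50\|\pi-T\|_n^2+6V(\mathbf m)+C'/n$. In any case, $\|\pi\|_n^2\le\|\pi\|_\infty$ and $V\le1$ on $\widehat{\mathcal M}_n$, so the conditional risk is at most $50\|\pi\|_\infty+6+C'/n$. This last bound also holds when $\widehat{\mathcal M}_n$ is empty. Taking expectations completes the proof. □

## Appendix

The lower bound [CL, Theorem 1] concerns the conditional densities $\pi$ such that $\|\pi\|_f<\infty$ and, for a given constant $\Lambda$,
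$$\inf_{T\in S_{\mathbf m}}\|\pi-T\|_f^2\le\Lambda(m_1^{-s_1}+m_2^{-s_2})\quad\text{for all }\mathbf m. \tag{10}$$
We show that its hypotheses can hold while this class is empty for every $\Lambda$. Take the Hermite basis, $s_1=s_2=5$ and $f(x)\propto(1+x^2)^{-3}$, and write $R=\sqrt{2m}$.

*The hypotheses hold.* The density $f$ is bounded and $(x-\frac d{dx})^5f\in\mathbb L^2(\mathbb R)$. By (2), $(x+\frac d{dx})h_j=\sqrt{2j}\,h_{j-1}$, so integration by parts and Bessel's inequality give $\sum_kk^5\langle f,h_k\rangle^2<\infty$. Next, by (6), every $g\in S_m$ has at least half of its squared norm on $[-R-2,R+2]$. Hence $\|\Psi_m^{-1}\|_{\rm op}=O(m^3)$. Since $|h_j|\le1$, we get $L(m)\|\Psi_m^{-1}\|_{\rm op}\le m^5$ for large $m$, which gives condition (20) of [CL] for large $n$.

*The class is empty.* Suppose that $\pi$ satisfies (10), and let $T_m$ be its $\|\cdot\|_f$-projection on $S_{(m,m)}$. Then $\|T_m\|_2^2\le\|\Psi_m^{-1}\|_{\rm op}\|\pi\|_f^2=O(m^3)$. By (6), applied in each variable, the integral of $T_m^2f$ outside $[-2R,2R]^2$ is $O(m^3e^{-2R})$. By (10), the integral of $\pi^2f$ outside this square is therefore $O(R^{-10})$. Summing over dyadic values of $R$ gives
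$$\iint(1+|x|+|y|)^9\pi^2(x,y)f(x)\,dx\,dy<\infty .$$
On the other hand, $\int\pi(x,y)dy=1$ and the Cauchy–Schwarz inequality give
$$\int(1+|x|+|y|)^9\pi^2(x,y)\,dy\ge4(1+|x|)^8 .$$
It follows that $\int(1+|x|)^8f(x)dx<\infty$, which is false. □

## References

Bourgain, J. and Tzafriri, L. (1987). Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis. *Israel J. Math.*, 57:137–224.

Brunel, E., Comte, F., and Lacour, C. (2007). Adaptive estimation of the conditional density in presence of censoring. *Sankhyā*, 69(4):734–763.

Chagny, G. (2013). Warped bases for conditional density estimation. *Math. Methods Statist.*, 22(4):253–282.

Cohen, A., Davenport, M. A., and Leviatan, D. (2013). On the stability and accuracy of least squares approximations. *Found. Comput. Math.*, 13(5):819–834.

Comte, F. and Genon-Catalot, V. (2020). Regression function estimation as a partly inverse problem. *Ann. Inst. Statist. Math.*, 72(4):1023–1054.

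[CL] Comte, F. and Lacour, C. (2021). Non compact estimation of the conditional density from direct or noisy data. Preprint hal-03276251. All numbering and comments above refer to the preprint text.

Goldenshluger, A. and Lepski, O. (2011). Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. *Ann. Statist.*, 39(3):1608–1632.

Janz, D. (2026). Self-normalised Bennett inequalities for Hilbert-valued martingales. arXiv:2608.15874.

Klein, T. and Rio, E. (2005). Concentration around the mean for maxima of empirical processes. *Ann. Probab.*, 33(3):1060–1077.

Krahmer, F., Mendelson, S., and Rauhut, H. (2014). Suprema of chaos processes and the restricted isometry property. *Comm. Pure Appl. Math.*, 67(11):1877–1904. arXiv:1207.0235.

Lacour, C. and Massart, P. (2016). Minimal penalty for Goldenshluger–Lepski method. *Stochastic Process. Appl.*, 126(12):3774–3789. arXiv:1503.00946.

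Mabon, G. (2017). Adaptive deconvolution on the non-negative real line. *Scand. J. Stat.*, 44(3):707–740.

Sacko, O. (2020). Hermite density deconvolution. *ALEA Lat. Am. J. Probab. Math. Stat.*, 17(1):419–443.

Szegő, G. (1975). *Orthogonal Polynomials*, 4th edition. American Mathematical Society, Providence.

Thangavelu, S. (1993). *Lectures on Hermite and Laguerre Expansions*. Princeton University Press.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12(4):389–434.

Zhivotovskiy, N. (2021). Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle. arXiv:2108.08198.
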